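\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\Sep}{\operatorname{Sep}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\enter}{\operatorname{enter}}
\newcommand{\leave}{\operatorname{leave}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}

\title{Feasibility of Motion Planning on Arbitrary Directed Graphs:\\
A Faster Algorithm for One Robot and Hardness for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A robot has to reach a given vertex of a directed graph in which
other vertices hold movable obstacles. For a graph with $n$ vertices
and $m$ arcs, Wu and Grumbach showed that the feasibility of this
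task can be decided in time $O(nm)$ if the graph is acyclic or
strongly connected, and in time $O(n^2m)$ in general. We reduce the
general problem, in linear time, to counting the empty vertices
reachable from each node of an acyclic graph. On a word RAM, this
decides feasibility on all directed graphs in time
$O(\min\{nm/\log n,\,n^{\omega}\})$, where $\omega<2.38$, and in
linear time if the number of strongly connected components is
bounded. We then prove two lower bounds, both on acyclic graphs.
Under the $k$-Cycle Hypothesis, no algorithm runs in time
$O(m^{2-\varepsilon})$ with $\varepsilon>0$. With two robots instead
of one, and any number of obstacles, feasibility is NP-complete.
\end{abstract}

\section{Introduction}

Motion planning on graphs models traffic in a crowded network, such as
vehicles on tracks or packets in small buffers. In the problem
introduced by Papadimitriou, Raghavan, Sudan and Tamaki \cite{PRST94},
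one vertex holds a robot and some others hold obstacles. A move takes
one of these objects to an adjacent empty vertex, and the aim is to
bring the robot from its source $s$ to a destination $t$. They showed
that on undirected graphs feasibility is decidable in polynomial time,
while minimizing the number of moves is NP-hard.

One-way links lead to directed graphs, where a bad move can destroy
feasibility. Wu and Grumbach \cite{WG10} gave $O(nm)$ algorithms for
acyclic and for strongly connected directed graphs with $n$ vertices
and $m$ arcs. They left open the cases of general directed graphs and
of several robots. In a sequel \cite{WG09} they solved the first in
time $O(n^2m)$, which is the best bound we know of in the literature.

Later work has concentrated on multi-agent path finding, in which
every object has a destination. Botea, Bonusi and Surynek \cite{BBS18}
treated strongly biconnected directed graphs. Ardizzoni et al.\
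\cite{ASCL22} and Nebel \cite{Neb23} observed that a strongly
connected directed graph behaves like its underlying graph, and the
former obtained a linear-time feasibility test for such graphs with at
least two empty vertices. Nebel \cite{Neb20,Neb23} proved that the
problem is NP-complete on general directed graphs, and deduced the
same for motion planning with a variable number of robots.

In this paper, we first show that one-robot feasibility on an
arbitrary directed graph takes linear time apart from one computation
of reachability counts. On a word RAM this gives a deterministic
algorithm with running time
\[
 O\bigl(\min\{\,m+\eta m/\log n,\ \ \sigma m,\ \ n^{\omega}\,\}\bigr),
\]
where $\eta$ is the number of empty vertices, $\sigma$ is the number of
strongly connected components, and $\omega<2.38$ is an exponent of
matrix multiplication (Theorems~\ref{thm:correct} and~\ref{thm:time}).
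The bound improves that of \cite{WG09} by a factor of at least
$n\log n$, and it is smaller than that of \cite{WG10} on both classes
treated there. The main ingredient is an exact criterion for the
motion of the robot in its initial component, from which obstacles can
be expelled only at certain vertices (Theorem~\ref{thm:criterion}).

We then show that there is little room for improvement, even on acyclic
graphs. An $O(m^{2-\varepsilon})$ algorithm, and in particular an
$O(n^{1-\varepsilon}m)$ algorithm, would refute the $k$-Cycle
Hypothesis. In terms of $n$, the problem is at least as hard as
triangle detection, up to logarithmic factors
(Theorem~\ref{thm:lower}). Finally, feasibility among movable
obstacles is NP-complete already for two robots
(Theorem~\ref{thm:two}). So, unless $\mathrm{P}=\mathrm{NP}$, one is
the only number of robots for which the problem is polynomial.

Section~\ref{sec:example} gives an example and
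Section~\ref{sec:prelim} fixes the terminology.
Section~\ref{sec:cross} determines the cost of crossing a strongly
connected component, and Section~\ref{sec:source} deals with the
component of the source. The algorithm is in
Section~\ref{sec:general} and the lower bounds are in
Section~\ref{sec:lower}.

\section{A motivating example}\label{sec:example}

We abbreviate ``directed graph'' to ``digraph'', and say that an empty
vertex holds a \emph{hole}. Consider the digraph
\[
 u\rightleftarrows s\rightleftarrows v\rightleftarrows b
 \rightarrow t\rightarrow z_1,
 \qquad s\rightarrow z_2,\qquad s\rightarrow z_3,
\]
with obstacles on $v,b,t$ and holes on $u,z_1,z_2,z_3$.

The hole on $z_1$ has to be saved for $t$. If it is brought to $b$,
then $t$ is blocked forever. The obstacles on $v$ and $b$ must
therefore leave through $s$, where the robot stands. So the robot
retreats to $u$, lets them pass to $z_2$ and $z_3$, and then walks to
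$t$.

Now let the arcs to $z_2$ and $z_3$ start at $u$ instead of $s$. Every
vertex reaches the same holes as before, but the instance is
infeasible, because no obstacle can get past the robot. An algorithm
must thus decide how many holes to save for later components, and
whether the remaining ones can be brought to the correct side of the
robot.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a loopless digraph $D$, distinct vertices $s$
and $t$, and a set of vertices other than $s$ that hold obstacles. The
robot starts on $s$. A \emph{move} takes the robot or an obstacle along
an arc to a vertex holding a hole. The instance is \emph{feasible} if
some sequence of moves, called a \emph{plan}, brings the robot to $t$.
In time bounds we assume $m\ge n-1$, and we use a RAM with words of
$O(\log n)$ bits. We fix $2<\omega<2.38$ such that $n\times n$ matrices
can be multiplied in time $O(n^\omega)$.

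We regard holes as individual tokens. A move exchanges an object with
a hole, and we say that the object \emph{uses} that hole. Holes
therefore travel against the arcs.

Strongly connected components are called \emph{strong components}. An
\emph{exit} is an arc between two different strong components. Every
vertex is reachable from itself. In an undirected graph, a
\emph{bridge} is an edge on no cycle, and a \emph{block} is a maximal
connected subgraph that has no cut vertex of its own.

The following facts are known; see \cite{PRST94} for the undirected
setting and \cite{WG10,ASCL22,Neb23} for the first part.

\begin{prop}\label{prop:basic}
\begin{enumerate}
\item A move against an arc inside a strong component can be simulated
by legal moves.
\item If a directed path avoiding the robot leads from an obstacle on
$u$ to a hole on $z$, then $u$ can be emptied and $z$ filled, with no
net change at other vertices. We say that the obstacle is \emph{sent}
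to $z$.
\item In an undirected graph, the obstacles in a connected set avoiding
the robot can be rearranged arbitrarily in that set. If a block
contains the robot and a hole, then the robot can reach any vertex of
the block by moves inside it.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Take a directed cycle through the arc. Single out the hole to be
used, and regard the other holes on the cycle as dummy objects. Moving
this hole one step backwards is a permutation of the finite set of
arrangements on the cycle. Its inverse, which performs the required
move, is one of its powers.

(2) Let $z'$ be the first hole on the path, and advance each obstacle
before it by one step. This empties $u$ and fills $z'$. If $z'\neq z$,
repeat from $z'$.

(3) The first statement follows from (2). A block stays connected when
the vertex of the robot is deleted, so the hole can be brought to any
neighbour of the robot in the block.
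\end{proof}

By (1), we treat each strong component as a connected undirected graph
from now on.

\section{Motion planning across a strong component}\label{sec:cross}

In this section $G$ is a connected undirected graph. Let $\Sep(a,b)$
be the set of vertices other than $a$ and $b$ that lie on every
$a$--$b$ path. When a target $b$ is fixed and $v\ne b$, the
\emph{front} $F(v)$ is the vertex set of the component of $G-v$ that
contains $b$.

\begin{defn}
A \emph{corridor} is a path, possibly a single vertex, whose edges are
bridges and whose internal vertices have degree two in $G$. We put
$c(a,a)=0$. For $a\ne b$, we let $c(a,b)$ be one plus the largest
number of vertices in a corridor contained in $\Sep(a,b)$. In
particular $c(a,b)=1$ if $\Sep(a,b)$ is empty.
\end{defn}

Note that $c(v,b)\le\dist(v,b)\le|F(v)|$. The next two lemmas say that
$c(a,b)$ is the number of holes needed to go from $a$ to $b$. This way
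of counting goes back to \cite{KMS84,PRST94}, and $c$ is the quantity
$l+1$ of \cite{WG10}. We prove the versions that we need.

\begin{lem}\label{lem:use}
Suppose that the robot travels from $a$ to $b$ in $G$. Between moves,
obstacles may be replaced by new holes, and holes may be replaced by
obstacles and vanish for good. Then the robot uses at least $c(a,b)$
distinct holes.
\end{lem}

\begin{proof}
We may assume $\ell=c(a,b)-1\ge1$. Let $y_1,\dots,y_\ell$ be a corridor
in $\Sep(a,b)$, listed from $a$ towards $b$. The other vertices split
into sets $A\ni a$ and $B\ni b$ with no edge between them, such that
$A$ is attached to the corridor only at $y_1$, and $B$ only at
$y_\ell$.

Consider the period between the first arrival of the robot in $B$ and
its last departure from $A$ before that. We claim that whenever it
stands on $y_j$ in this period, at least $j$ holes that it has used are
in $A\cup\{y_1,\dots,y_{j-1}\}$ or have vanished. This holds when it
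leaves $A$. A forward step increases this count by one, a backward step
decreases it by at most one, and nothing else decreases it. The step
from $y_\ell$ into $B$ uses a further hole.
\end{proof}

\begin{lem}\label{lem:advance}
If the robot is on $v\ne b$ and $F(v)$ contains at least $c(v,b)$
holes, then the robot can reach $b$.
\end{lem}

\begin{proof}
Let $y_1,\dots,y_r$ be the vertices of $\Sep(v,b)$, listed from $v$
towards $b$, and put $c=c(v,b)\le r+1$. Consecutive members of
$v,y_1,\dots,y_r,b$ share a block. Let $B_0$ be the first of these
blocks. We use induction on $r$.

If $r=0$, or if $y_1,\dots,y_r$ is a corridor, put holes on
$y_1,\dots,y_r,b$ and apply Proposition~\ref{prop:basic}(3) to each
block in turn.

Otherwise let $y_1,\dots,y_j$ be the longest initial segment that is a
corridor, so $1\le j<r$ and $j\le c-1$. We choose a neighbour $u$ of
$y_j$ as follows.
\begin{itemize}
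\item If the block of $y_j$ and $y_{j+1}$ has at least three vertices,
take $u\ne y_{j+1}$ in that block. Then
$\Sep(u,b)=\{y_{j+1},\dots,y_r\}$.
\item If that block is a bridge, the choice of $j$ gives $j\ge2$ and
$\deg(y_j)\ge3$. Take $u\notin\{y_{j-1},y_{j+1}\}$. Then
$\Sep(u,b)=\{y_j,\dots,y_r\}$.
\end{itemize}
In both cases $\Sep(u,b)\subsetneq\Sep(v,b)$, hence $c(u,b)\le c$, and
$B_0\cup\{y_1,\dots,y_r\}\subseteq F(u)$. Put holes on
$y_1,\dots,y_{c-1},u$. Move the robot inside $B_0$ to $y_1$, along the
corridor to $y_j$, and then to $u$. The $c$ holes are now in $F(u)$, so
the induction hypothesis applies.
\end{proof}

We shall have to optimize over $b$ without tabulating $c$.

\begin{lem}\label{lem:min}
Given values $g(b)\in\mathbb N\cup\{\infty\}$, each stored in one word,
the numbers $\min_b\,(c(a,b)+g(b))$ can be computed for all vertices
$a$ in time linear in the size of $G$.
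\end{lem}

\begin{proof}
Call a maximal corridor with at least one edge \emph{full}. Every
bridge lies in exactly one full corridor. Delete the edges and internal
vertices of the full corridors, contract each remaining component to a
node, and restore each full corridor $Q$ as one edge of weight
$|V(Q)|+1$. To the resulting tree we attach leaves, called the
\emph{ports} of a vertex $v$.
\begin{itemize}
\item If $v$ was not deleted, attach a port to its node by an edge of
weight $2$.
\item For each full corridor containing $v$ and each end $x\neq v$ of
it, attach a port to the node of $x$ by an edge of weight
$\dist(v,x)+1$. This edge represents the segment from $v$ to $x$.
\end{itemize}
The tree has linear size. Let $w(p,q)$ be the largest weight on the
path between ports $p$ and $q$, with $w(p,p)=0$.

\smallskip\noindent\textbf{Claim.} $c(a,b)$ is the least of the
following candidates: $0$ if $a=b$; $1$ if $a$ and $b$ share a block;
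$\dist(a,b)$ if they share a full corridor; and $w(p,q)$ for ports $p$
of $a$ and $q$ of $b$.

\smallskip\noindent\emph{Proof of the Claim.} Assume $a\ne b$. To see
that no candidate is below $c(a,b)$, only $w(p,q)$ needs attention.
Since $w(p,q)\ge2$, consider a corridor $W\subseteq\Sep(a,b)$ that has
an edge $e$. The tree path from $p$ to $q$ expands to an $a$--$b$ walk
in $G$, which must use $e$. Contracted components contain no bridge of
$G$, so $e$ lies in a full corridor or a segment represented by an edge
of the tree path. In the first case this corridor contains $W$. In the
second, the segment contains $W$ and also one of $a,b$, because $W$
avoids $a$ and $b$. In either case the weight is at least $|V(W)|+1$.

If $a$ and $b$ share a block or a full corridor, the corresponding
candidate equals $c(a,b)$. Otherwise $c(a,b)\ge2$. Take an $a$--$b$
path. If it starts with a bridge, it follows a full corridor to an end,
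and we let $p$ be the port of this segment. If not, let $p$ be the port
of $a$ of the first kind. Choose $q$ in the same way at $b$. The two
segments, without $a$ and $b$, lie in $\Sep(a,b)$, and so does every
other full corridor that has an edge on the path. Hence
$w(p,q)\le c(a,b)$, which proves the Claim.

\smallskip
We minimize over each kind of candidate separately. Blocks need one
minimum each, and full corridors need one sweep in each direction. For
the ports, bucket-sort the tree edges and insert them in order of
weight, as in Kruskal's algorithm. Each insertion creates a component
$S$. Record the current weight $w_S$, and the least value $g_S$ of $g$
at a vertex with a port in $S$. Initial singletons have $w_S=0$. The
optimum for a port $p$ is $\min_{S\ni p}(w_S+g_S)$, and one top-down
pass over the hierarchy of components gives it for all $p$. All unions
follow edges of a tree known in advance, so the union--find operations
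take linear time \cite{GT85}.
\end{proof}

\section{Motion planning in the component of the source}
\label{sec:source}

A component that the robot has not yet entered can be prepared at will.
This is not so for the component of $s$, which we describe by the
following \emph{local problem}.

We are given a connected undirected graph $G$ with vertex set $V$, the
robot on $s$, some obstacles, and a target $b\ne s$. Each vertex $v$
also has a finite set $N(v)$, which stands for the outside holes
accessible through its exits. Write $N(X)=\bigcup_{v\in X}N(v)$, and
call $N(V)$ the \emph{pool}. Besides moves we allow \emph{discharges}:
the obstacle on a vertex $v$ is replaced by a new hole, and one element
of $N(v)$ is deleted from all the sets.

The \emph{resources} of a set $X\subseteq V$ are the holes in $X$ and
the elements of $N(X)$. Let $h(X)$ be their number. The total $h=h(V)$
never changes. If $X$ is connected and avoids the robot, then any
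obstacle in $X$ can be sent to any resource of $X$, as in
Proposition~\ref{prop:basic}(2). Its vertex is emptied, the resource is
consumed, and nothing else changes.

For $v\ne b$, take a shortest path $v=v_0,v_1,\dots$ to $b$. If
$v_0v_1$ is not a bridge, put $\lambda(v)=1$. Otherwise let
$\lambda(v)$ be the least $j\ge1$ such that either $v_j=b$, or $j\ge2$
and $\deg(v_{j-1})\ge3$. An edge that meets a bridge at a vertex of
degree two is a bridge. So $\lambda(v)$ does not depend on the path,
$v_0,\dots,v_{\lambda(v)-1}$ is a corridor, and its vertices other than
$v_0$ belong to $\Sep(v,b)$. Hence
\begin{equation}\label{eq:lambda}
 \lambda(v)\le c(v,b)\le|F(v)|.
\end{equation}
The next lemma shows that $\lambda(s)$ resources in front of the robot
give it access to all the others.

\begin{lem}\label{lem:start}
If $h(F(s))\ge\lambda(s)$ and $h\ge c(s,b)$, then the robot can reach
$b$.
\end{lem}

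\begin{proof}
We first bring the robot to $b$, or to a vertex $u$ with $c(u,b)\le h$
that has a neighbour $y\in F(u)$ satisfying one of the following:
\begin{enumerate}
\item[(a)] $uy$ is not a bridge, and $F(u)$ contains a hole;
\item[(b)] $uy$ is a bridge, $\deg(y)\ge3$, and $F(u)$ contains two
holes.
\end{enumerate}
Discharge obstacles from $F(s)$ until it has at least
$\lambda=\lambda(s)$ holes. Let $v_0,v_1,\dots$ be a shortest
$s$--$b$ path. If $v_0v_1$ is not a bridge, then (a) holds with $u=s$.
If it is a bridge and $v_\lambda=b$, clear the path and walk to $b$.
Otherwise $\lambda\ge2$, and $y=v_{\lambda-1}$ has degree at least
three, so it has a neighbour $u$ off the path. Put holes on
$v_1,\dots,v_{\lambda-1},u$ and walk to $u$. The whole path lies in
$F(u)$, and $v_0,\dots,v_{\lambda-1}$ are empty, so (a) or (b) holds.
Also $\Sep(u,b)\subseteq\{y\}\cup\Sep(y,b)\subseteq\Sep(s,b)$, which
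gives $c(u,b)\le h$.

Suppose that $F(u)$ has fewer than $c(u,b)$ holes. Then it contains an
obstacle, and there is a resource $z$ that is not a hole in $F(u)$. We
add a hole to $F(u)$ as follows. If $z\in N(F(u))$, send an obstacle of
$F(u)$ to $z$. Otherwise $z$ is a resource of the connected set
$V\setminus F(u)$, and the robot has to step aside.

In case (a), $u$ has a second neighbour $y'\in F(u)$. Put a hole on $y$
and an obstacle on $y'$, and move the robot to $y$. In case (b), $y$
has two neighbours $w,y'\in F(u)$. Put holes on $y,w$ and an obstacle
on $y'$, and move the robot to $w$. In both cases, send the obstacle on
$y'$ through $u$ to $z$, and return the robot to $u$.

We repeat this until Lemma~\ref{lem:advance} applies.
\end{proof}

If there are too few resources in front, the robot has to retreat. The
components of $G-s$ are called \emph{branches}, and those other than
$F(s)$ are \emph{back branches}.

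\begin{defn}\label{def:good}
A \emph{retreat path} is a sequence $u_0=s,u_1,\dots,u_i$, $i\ge0$, in
which each $u_{j+1}$ is a neighbour of $u_j$ outside $F(u_j)$. For its
last vertex $u=u_i$, put
\[
 \psi(u)=i+\bigl|\{\text{holes in }F(u)\setminus
 \{u_0,\dots,u_{i-1}\}\}\bigr|+|N(F(u))|.
\]
A vertex $u$ is \emph{good} if it ends a retreat path,
$\psi(u)\ge\lambda(u)$, and $h\ge c(u,b)$.
\end{defn}

Along a retreat path we have
\begin{equation}\label{eq:nest}
 F(u_j)\cup\{u_j\}\subseteq F(u_{j+1}),\qquad
 \Sep(u_{j+1},b)=\Sep(u_j,b)\cup\{u_j\}.
\end{equation}
It follows that every shortest path from $u_i$ to $b$ begins with
$u_i,\dots,u_0$, so the retreat path to a vertex is unique. It also
follows that $c(u_j,b)$ is nondecreasing in $j$, and that $c(u',b)$ is
the same for all neighbours $u'$ of $u_j$ outside $F(u_j)$. Note that
$\psi(s)=h(F(s))$.

\begin{thm}\label{thm:criterion}
In the local problem, the following are equivalent.
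\begin{enumerate}
\item[(i)] The robot can reach $b$.
\item[(ii)] $h(V\setminus\{s\})\ge1$, and every maximal retreat path
contains a good vertex.
\item[(iii)] $h(V\setminus\{s\})\ge1$, and either $s$ is good, or there
is a back branch and every back branch contains a good vertex.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{(i) implies (ii).} Fix a solution. The first step of the robot
shows that $h(V\setminus\{s\})\ge1$. Below, $\psi$ and $N$ refer to the
initial state.

\smallskip\noindent\textbf{Claim.} If $u=u_i$ ends a retreat path and
$\psi(u)<\lambda(u)$, then the robot visits a neighbour of $u$ outside
$F(u)$ before it reaches $b$.

\smallskip\noindent\emph{Proof of the Claim.} Otherwise the robot stays
in $F(u)\cup\{u\}$. Write $\lambda=\lambda(u)$, and note that
$i\le\psi(u)<\lambda$. If $\lambda=1$, then $u=s$ and $h(F(s))=0$, so
the robot can never move, a contradiction.

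Let $\lambda\ge2$, and let $u=v_0,\dots,v_{\lambda-1}$ be the corridor
from the definition of $\lambda(u)$. The robot starts on $v_i$, and it
first leaves this corridor from $v_{\lambda-1}$. Until then, when it
stands on $v_j$, say that an obstacle is \emph{ahead} if it lies in
$F(u)\setminus\{v_1,\dots,v_j\}$. This set is attached to the rest of
$G$ only at $v_j$. So the number of obstacles ahead changes only
through discharges at vertices of $F(u)$, and there are at most
$|N(F(u))|$ of those.

Initially $|F(u)|-i-f$ obstacles are ahead, where $f$ is the number of
holes in $F(u)\setminus\{v_1,\dots,v_i\}$. Just before the robot leaves
the corridor there is a hole in front of it, so at most
$|F(u)|-\lambda$ obstacles are ahead. Therefore
$\lambda\le i+f+|N(F(u))|=\psi(u)$. This contradiction proves the
Claim.

\smallskip
Now follow a maximal retreat path. Lemma~\ref{lem:use} gives
$c(u_0,b)\le h$. Suppose that $c(u_i,b)\le h$ and $u_i$ is not good. By
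the Claim, the robot visits a neighbour $u'$ of $u_i$ outside $F(u_i)$.
So $u_{i+1}$ exists, by maximality. Moreover
$c(u_{i+1},b)=c(u',b)\le h$, by Lemma~\ref{lem:use} applied to the trip
from $u'$. As the path is finite, it contains a good vertex.

\medskip\noindent\textbf{(ii) implies (iii).} If $s$ is not good, then
the retreat path consisting of $s$ alone is not maximal, so there is a
back branch. Each back branch is entered by a maximal retreat path,
which never leaves it.

\medskip\noindent\textbf{(iii) implies (i).} We use induction on
$|V\setminus F(s)|$. If $s$ is good, apply Lemma~\ref{lem:start}.
Otherwise some other vertex is good, so $c(s,b)\le h$, and hence
$h(F(s))<\lambda(s)\le h$.

Choose a back branch $K$, with $h(K)\ge1$ if possible. Let $u$ be a
good vertex of $K$, with retreat path $u_0,\dots,u_i$, where $i\ge1$.
If $u_1$ holds an obstacle, we remove it while keeping
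$\psi(u)\ge\lambda(u)$. There are three cases.

\textbf{Case I.} Some resource $z$ is not counted in the last two terms
of $\psi(u)$. Then $z$ is a resource of
$\{u_1,\dots,u_{i-1}\}\cup(V\setminus F(u))$, which is a subset of $K$.
Send the obstacle on $u_1$ to $z$. This does not change $\psi(u)$.

In the other two cases all resources are counted. Then
$\psi(u)=i+h>\lambda(u)$ by \eqref{eq:lambda}, so we may let $\psi(u)$
drop by one.

\textbf{Case II.} All resources are counted and $h(K)\ge1$. Send the
obstacle on $u_1$ to any resource of $K$.

\textbf{Case III.} All resources are counted and $h(K)=0$. Then no back
branch has a resource, so $h(F(s))=h(V\setminus\{s\})\ge1$. Since
$h(F(s))<h$, there is an element $z\in N(s)\setminus N(F(s))$. Put a
hole on a neighbour of $s$ in $F(s)$, using a discharge in $F(s)$ if
necessary; this does not change $\psi(u)$. Move the robot there, send
the obstacle on $u_1$ through $s$ to $z$, and move the robot back.

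Now move the robot to $u_1$, and regard $u_1$ as the source. We check
(iii) again. Its first condition holds because $s$ is empty. The
retreat path to $u$ is one step shorter, and the hole on $s$ is now
counted in $\psi(u)$, so $u$ is still good. This suffices if $u=u_1$,
or if $u_1$ has a single back branch. Otherwise $i\ge2$ and
$\deg(u_1)\ge3$. Then every neighbour $u'$ of $u_1$ outside $F(u_1)$
satisfies
\[
 \lambda(u')\le2\le\psi(u'),\qquad c(u',b)=c(u_2,b)\le c(u,b)\le h,
\]
where the bound on $\psi(u')$ uses the hole on $s$. So all these
neighbours are good. Since $F(u_1)\supsetneq F(s)$, the induction
hypothesis applies.
\end{proof}

Suppose that $d$ elements of $N(b)$ are \emph{reserved}, that is,
deleted from the pool in advance. The criterion involves $N(X)$ only
for sets $X$ that contain $b$. Reserving therefore subtracts exactly
$d$ from $h$, from $h(V\setminus\{s\})$ and from each $\psi(u)$. In
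particular, \emph{the answer depends only on $d$, and not on which
elements are reserved}. If it is positive, we say that $b$ is
\emph{attainable with reserve $d$}.

All targets can be tested together. A \emph{union circuit} over $V$ is
an acyclic digraph whose sinks are the elements of $V$. Each of its
nodes represents the set of sinks that it reaches.

\begin{lem}\label{lem:all}
In time linear in the size of $G$ one can construct a union circuit
with $O(|V|)$ nodes and arcs that has the following property. Given
$|N(X)|$ for every represented set $X$, and a number $d_b\le|N(b)|$ for
every $b\ne s$, one can find in linear time all $b\neq s$ that are
attainable with reserve $d_b$.
\end{lem}

\begin{proof}
Let $K$ be a branch and $b\notin K$. For $u\in K$, the set $F(u)$ is
the component of $G-u$ containing $s$. So the retreat paths into $K$,
and the values of $\psi$ at their vertices in $K$, do not depend on
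$b$. Fix one maximal retreat path $P_K=u_0,u_1,\dots$ into each branch
$K$, by descending in the tree of blocks rooted at $s$. By
Theorem~\ref{thm:criterion}, it suffices to look for good vertices on
these paths.

The circuit has a node for each branch, and for each prefix union and
suffix union of the list of branches. From these we obtain $V$,
$V\setminus\{s\}$ and every $V\setminus K$ with $O(1)$ arcs each. Along
$P_K$ we have $V\setminus K\subseteq F(u_1)\subseteq
F(u_2)\subseteq\cdots$. The node for $F(u_j)$ points to the node for
the preceding set and to the new vertices. One search of $K$ finds all
the new vertices: start at $s$ with $u_1$ forbidden, resume at $u_1$
with $u_2$ forbidden, and so on. The counts for this circuit give $h$,
$h(V\setminus\{s\})$ and all the required values of $\psi$ in linear
time. In the rest of the proof these symbols denote the values before
reserving.

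For a target $b$, write $\lambda_b$ for $\lambda(s)$. Let $c^+_b$ be
one plus the largest number of vertices of a corridor in
$\{s\}\cup\Sep(s,b)$. An internal vertex of a path separates its ends
exactly when its two path edges lie in different blocks. Hence
$\lambda_b$, $c(s,b)$ and $c_b^+$ can be computed for all $b$ in one
pass down a breadth-first tree from $s$, keeping the lengths of the
current and of the longest corridor.

For each $b$, with $d=d_b$, we reject if $h(V\setminus\{s\})-d<1$ or
$h-d<c(s,b)$. Otherwise we accept if $\psi(s)-d\ge\lambda_b$. Failing
that, we reject if there is no back branch. Two cases remain.

\textbf{Case $\deg(s)\ge3$.} For $j\ge1$, the number $\lambda(u_j)$
does not depend on $b\notin K$. No corridor has $s$ as an internal
vertex, so $c(u_j,b)=\max\{\gamma_j,c_b^+\}$, where $\gamma_j$ is one
plus the largest number of vertices of a corridor in
$\{u_0,\dots,u_{j-1}\}$. One scan of $P_K$ gives
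\[
 \theta_K=\max_{j\ge1}\ \min\{\psi(u_j)-\lambda(u_j),\ h-\gamma_j\}.
\]
We accept exactly when $d\le h-c_b^+$ and $d\le\theta_K$ for every
branch $K$ not containing $b$. This takes constant time once the two
smallest values $\theta_K$ are known.

\textbf{Case $\deg(s)=2$.} Both edges at $s$ are bridges, and there is
one back branch $K$. Let $u_\alpha$, $\alpha\ge1$, be the first vertex
of $P_K$ whose degree is not two. Then
\[
 \lambda(u_j)=\lambda_b+j\quad(j\le\alpha),\qquad
 c(u_j,b)=\max\{c(s,b),\lambda_b+j\}\quad(j\le\alpha+1),
\]
whenever $u_j$ exists. By \eqref{eq:nest}, $\psi(u_j)-j$ is
nondecreasing. If $u_{\alpha+1}$ exists, then $\deg(u_\alpha)\ge3$ and
$\lambda(u_{\alpha+1})\le2\le\alpha+1\le\psi(u_{\alpha+1})-d$. So it
suffices to test the single vertex $u_j$, where $j$ is the least of
$h-d-\lambda_b$, $\alpha+1$, and the length of $P_K$.
\end{proof}

\section{Motion planning on general digraphs}\label{sec:general}

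Vertices that are not reachable from $s$ can be deleted. Indeed, the
obstacles starting there can be dropped from any plan together with
their moves, and no other object ever visits these vertices. Let $C_0$
be the strong component of $s$. For each other strong component $C$,
let $\rho(C)$ be the number of initial holes reachable from $C$. For
$v\in C_0$, let $N(v)$ be the set of initial holes reachable from the
heads of the exits at $v$. This defines a local problem on $C_0$ for
each target $b\neq s$.

The algorithm FGD below decides feasibility on general digraphs. Its
Step~3 extends the recurrence of \cite{WG10} for acyclic digraphs, in
which each vertex costs one hole.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm FGD}
\begin{enumerate}
\item Delete the vertices not reachable from $s$, and return false if
$t$ is among them. Compute the strong components, and the union circuit
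of Lemma~\ref{lem:all} for $C_0$.
\item Compute $\rho(C)$ for all $C\ne C_0$, and $|N(X)|$ for all sets
$X$ of the circuit.
\item For each strong component $C$, in reverse topological order:
\begin{enumerate}
\item For $b\in C$, put $\leave(b)=0$ if $b=t$. Otherwise let
$\leave(b)$ be the least $\enter(a)$ over all exits $(b,a)$, or
$\infty$ if there is none.
\item If $C\ne C_0$, put
$\enter(a)=1+\min_{b\in C}(c(a,b)+\leave(b))$ for all $a\in C$, where
$c$ is taken in $C$. Replace values larger than $\rho(C)$ by $\infty$.
\end{enumerate}
\item Return true if $\leave(s)<\infty$, or if some
$b\in C_0\setminus\{s\}$ with $\leave(b)<\infty$ is attainable with
reserve $\leave(b)$. Otherwise return false.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{exmp}[Computation of FGD]
In Section~\ref{sec:example} we have $C_0=\{u,s,v,b\}$ and
$\leave(b)=\enter(t)=1$. After reserving $z_1$, we have $h=3$ and
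$h(C_0\setminus\{s\})=1$. The source is not good, since $\psi(s)=0$.
The vertex $u$ is good, since $\psi(u)=\lambda(u)=c(u,b)=3$. So FGD
returns true. In the second version of the example $\psi(u)=1$, and FGD
returns false.
\end{exmp}

\begin{thm}\label{thm:correct}
On every digraph, FGD returns true if and only if the instance is
feasible.
\end{thm}

\begin{proof}
A \emph{route} from a vertex $b_0$ is a sequence
$a_1,b_1,\dots,a_r,b_r$, $r\ge0$, such that $(b_{i-1},a_i)$ is an exit,
$a_i$ and $b_i$ lie in one strong component $C_i$, and $b_r=t$. Put
$k_i=1+c(a_i,b_i)$. The \emph{cost} of the route is $\sum_ik_i$, and
the route is \emph{admissible} if
\begin{equation}\label{eq:hall}
 k_i+k_{i+1}+\dots+k_r\le\rho(C_i)\qquad(1\le i\le r).
\end{equation}
Replacing a final part of an admissible route by a cheaper admissible
one preserves \eqref{eq:hall}. By induction in reverse topological
order, $\leave(b_0)$ is thus the least cost of an admissible route from
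$b_0$. In particular, for $b_0\in C_0$ it is infinite or at most
$|N(b_0)|$.

\smallskip\noindent\textbf{``If'' part.} Take a plan, ending when the
robot first reaches $t$. Let $C_0,\dots,C_r$ be the components visited
by the robot, and let $a_i$ and $b_i$ be its first and last positions
in $C_i$. For $i\ge1$, let $R_i$ be the set of holes that the robot
uses in moves ending in $C_i$.

Holes travel against the arcs. So a hole that leaves a component never
returns to it, and a hole of $R_i$ is never in $C_j$ with $j>i$ after
it has been used. Hence the sets $R_i$ are disjoint. The hole used to
enter $C_i$ leaves $C_i$ at once, and Lemma~\ref{lem:use} provides
$c(a_i,b_i)$ further ones, so $|R_i|\ge k_i$. All holes of
$R_i\cup\dots\cup R_r$ start at vertices reachable from $C_i$. This
proves \eqref{eq:hall}. Consequently $R=R_1\cup\dots\cup R_r$ is a
subset of $N(b_0)$ with $|R|\ge\leave(b_0)$.

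If $b_0=s$, then FGD returns true. Otherwise consider the part of the
plan during which the robot is in $C_0$. No arc enters $C_0$, so no
hole leaves it. A hole that enters $C_0$ at $v$ belongs to $N(v)$, and
it is not in $R$, since it could not be used later outside $C_0$.
Reading these events as discharges, we obtain a solution of the local
problem with $R$ reserved. So $b_0$ is attainable with reserve
$\leave(b_0)$.

\smallskip\noindent\textbf{``Only if'' part.} Let $b_0$ be a vertex
that causes Step~4 to return true, and take an admissible route from
$b_0$ of cost $\leave(b_0)$. By \eqref{eq:hall} we can choose, for
$i=r,\dots,1$, disjoint sets $R_i$ of $k_i$ initially empty vertices
reachable from $C_i$. Their union $R$ is a subset of $N(b_0)$ of size
$\leave(b_0)$. The plan has three stages.

First, if $b_0\ne s$, solve the local problem with $R$ reserved. Carry
out each discharge by sending the obstacle through an exit to the
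chosen hole. By Proposition~\ref{prop:basic}(2), this fills that hole
and changes nothing else outside $C_0$. The robot is then on $b_0$, and
the vertices of $R$ are still empty.

Second, for $i=1,\dots,r$ in this order, send obstacles from $C_i$ to
vertices of $R_i\setminus C_i$ until $C_i$ has at least $k_i$ holes.
This is possible because $k_i\le|C_i|$, and all $k_i$ vertices of $R_i$
are empty when round $i$ begins. Later rounds do not affect $C_i$,
which is not reachable from later components.

Third, for $i=1,\dots,r$, rearrange $C_i$ so that $a_i$ is empty and,
if $a_i\ne b_i$, the front of $a_i$ for the target $b_i$ has at least
$c(a_i,b_i)$ holes. Move the robot from $b_{i-1}$ to $a_i$, and then to
$b_i$ by Lemma~\ref{lem:advance}.
\end{proof}

\begin{thm}\label{thm:time}
Apart from Step~2, FGD runs in time $O(m)$. On a digraph with $n$
vertices, $m$ arcs, $\eta$ holes and $\sigma$ strong components, its
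total running time on a word RAM is
\[
 O\bigl(\min\{\,m+\eta m/\log n,\ \ \sigma m,\ \ n^\omega\,\}\bigr),
\]
and in particular $O(nm/\log n)$.
\end{thm}

\begin{proof}
Strong components and blocks are found by depth-first search. So
Steps~1, 3 and~4 take linear time, by Lemmas~\ref{lem:min}
and~\ref{lem:all}.

For Step~2, delete the arcs inside $C_0$, contract each other strong
component, and attach the union circuit to the vertices of $C_0$. The
result is an acyclic digraph with $O(n)$ nodes and $O(m)$ arcs. Each
required number is the total number of holes in the contracted
components reachable from one node. There are three ways to compute
these totals, and we take the cheapest.

We may split the holes into groups of $\lceil\log_2n\rceil$. For each
group, we propagate bit vectors in reverse topological order and count
their bits with a table of size $O(n)$. This takes time
$O(m+\eta m/\log n)$. We may instead search backwards from each
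contracted component, in total time $O(\sigma m)$. Or we may compute
the transitive closure, in time $O(n^\omega)$ \cite{FM71}.
\end{proof}

\section{Lower bounds on acyclic digraphs}\label{sec:lower}

Both reductions rely on an observation from \cite{WG10}. In an acyclic
digraph, different moves of one robot use different holes, and the hole
used to enter a vertex $v$ starts at a vertex reachable from $v$.

\subsection{One robot}

The \emph{$k$-Cycle Hypothesis} states that for every $\varepsilon>0$
there is a $k$ such that a directed cycle of length $k$ in a digraph
with $m$ arcs cannot be detected in time $O(m^{2-\varepsilon})$ on a
word RAM; see \cite{DV20}.

\begin{lem}\label{lem:pairs}
Let $\Gamma$ be an acyclic digraph with $n$ vertices and $m$ arcs, and
let $(x_1,y_1),\dots,(x_p,y_p)$, $p\geq 2$, be pairs of its vertices.
In time $O(n+m+p\log p)$ one can construct an acyclic instance with
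$n+O(p\log p)$ vertices and $m+O(p\log p)$ arcs that is feasible if and
only if $y_i$ is reachable from $x_i$ for some $i$.
\end{lem}

\begin{proof}
By repeating pairs, assume that $p$ is a power of two. Add vertices $s$
and $t$, and for each $i$ add vertices $e_i,z_i$ and arcs $(s,e_i)$,
$(e_i,x_i)$, $(y_i,z_i)$.

Consider the complete binary tree of dyadic subintervals of
$\{1,\dots,p\}$. For each interval $I$ other than the root, add a
directed path $Q_I$ with $|I|$ vertices. Match these vertices by arcs
to the vertices $z_j$ with $j$ in the sibling of $I$. Join the last
vertex of $Q_I$ to the first vertex of the path of its parent, or to
$t$ if the parent is the root. Join $e_i$ to $Q_{\{i\}}$. The holes are
$t,z_1,\dots,z_p$, and all other vertices except $s$ hold obstacles.

For each $i$ there is one $s$--$t$ path through $e_i$, and there are no
other $s$--$t$ paths. Its $p-1$ vertices between $e_i$ and $t$ are
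matched to the vertices $z_j$ with $j\ne i$. A robot following it makes
$p+1$ moves, so all $p+1$ holes must be reachable from $e_i$. For $z_i$
this means that $y_i$ is reachable from $x_i$. Conversely, in that case
we clear the path by sending the obstacle on $e_i$ to $z_i$ and moving
the others to their matched holes.
\end{proof}

\begin{thm}\label{thm:lower}
Consider feasibility for one robot on acyclic digraphs.
\begin{enumerate}
\item Under the $k$-Cycle Hypothesis, it cannot be decided in time
$O(m^{2-\varepsilon})$ for any $\varepsilon>0$.
\item If it can be decided in time $O(n^\gamma)$, where $\gamma\ge2$,
then triangles in $n$-vertex graphs can be detected in time
$n^\gamma(\log n)^{O(1)}$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $k\geq3$ and a digraph without isolated vertices. Colour coding
\cite{AYZ95} constructs, in near-linear time, $O(\log n)$ colourings of
the vertices by $\mathbb Z_k$ such that every sequence of $k$ distinct
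vertices is coloured $0,1,\dots,k-1$ by one of them. For each
colouring, keep only the arcs that increase the colour by one. Split
each vertex of colour $0$ into a vertex $x_i$ with its outgoing arcs
and a vertex $y_i$ with its incoming arcs. The result is acyclic.

There is a $k$-cycle exactly when, for some colouring, some $x_i$
reaches $y_i$. By Lemma~\ref{lem:pairs}, this is decided by $O(\log n)$
feasibility instances with $O(n\log n)$ vertices and $O(m\log m)$ arcs.
This proves (1). For (2), take $k=3$ and replace each edge by two
opposite arcs.
\end{proof}

\subsection{Two robots}

We now allow several robots, each with its own source and destination.
A plan must end with all robots on their destinations. Obstacles may
still end anywhere.

\begin{thm}\label{thm:two}
For two robots and an unrestricted number of obstacles, feasibility on
digraphs is NP-complete, even on acyclic digraphs of outdegree at most
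three. The same holds for every larger fixed number of robots.
\end{thm}

\begin{proof}
On an acyclic digraph every plan has at most $n^2$ moves. On a general
digraph, guess the final positions of the obstacles and use the fact
that multi-agent path finding on digraphs is in NP \cite{Neb23}.
Additional robots can be placed on isolated arcs, so it remains to
prove hardness for two.

Take a CNF formula with $\nu\ge1$ variables and $\mu\ge2$ clauses, and
put $L=\nu\mu$. Associate the position $j=(i-1)\nu+p$, where
$1\le p\le\nu$, with clause $i$ and variable $p$. Let $\sat(j,x)=1$ if
giving this variable the value $x$ satisfies this clause, and
$\sat(j,x)=0$ otherwise. The first robot will spell one satisfying
assignment for each clause. The second will force these assignments to
agree. Below, $x,x',y,y',q$ range over $\{0,1\}$.

The \emph{first lane} has vertices $s_1$, $t_1$, and $a(j,x,q)$ for
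$1\le j\le L$. The bit $q$ records whether the current clause is
already satisfied. The arcs are
\begin{align*}
 s_1&\to a(1,x,\sat(1,x)),\\
 a(j,x,q)&\to a\bigl(j+1,x',\max\{q,\sat(j+1,x')\}\bigr)
   &&\text{if }\nu\nmid j,\\
 a(j,x,1)&\to a\bigl(j+1,x',\sat(j+1,x')\bigr)
   &&\text{if }\nu\mid j,\ j<L,\\
 a(L,x,1)&\to t_1 .
\end{align*}
Its $s_1$--$t_1$ paths correspond to the words $x_1\cdots x_L$ whose
$i$th group of $\nu$ letters satisfies clause $i$, for every $i$.

The \emph{second lane} has vertices $s_2$, $b(j,y)$ and $b'(j,y)$ for
$1\le j\le L-\nu$, and $e(j)$ for $L-\nu<j\le L$. We put $t_2=e(L)$.
The arcs are
\begin{gather*}
 s_2\to b(1,y),\qquad b(j,y)\to b'(j,y),\qquad
 b'(j,y)\to b(j+1,y')\quad(j<L-\nu),\\
 b'(L-\nu,y)\to e(L-\nu+1)\to\cdots\to e(L).
\end{gather*}
Finally there are sinks $z(j,x)$ for $1\le j\le L$, and arcs
\[
 a(j,x,q)\to z(j,x),\quad b'(j,y)\to z(j,1-y),\quad
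 e(j)\to z(j,x),\quad b(j,y)\to a(j+\nu,y,q).
\]
Robot $i$ has to go from $s_i$ to $t_i$. The holes are $t_1$ and the
vertices $z(j,x)$, and all remaining vertices hold obstacles. The
digraph is acyclic and has outdegree at most three. We show that the
instance is feasible if and only if the formula is satisfiable.

\smallskip\noindent\textbf{``If'' part.} Let $x_1\cdots x_L$ consist of
$\mu$ copies of a satisfying assignment. Move the obstacles of the
corresponding path in the first lane to the vertices $z(j,x_j)$, and
walk the first robot to $t_1$. Its path is now empty behind it. Since
$x_{j+\nu}=x_j$, the obstacle on each $b(j,x_j)$ can be moved to the
vertex of this path at position $j+\nu$. Move the obstacle on
$b'(j,x_j)$, or on $e(j)$ if $j>L-\nu$, to $z(j,1-x_j)$. This clears a
path for the second robot.

\smallskip\noindent\textbf{``Only if'' part.} Consider any plan, with
the moves interleaved in any way. Each robot stays in its lane, as it
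could not otherwise reach its destination. Let
$s_1=\alpha_0,\alpha_1,\dots,\alpha_{L+1}=t_1$ be the path of the first
robot, with word $x_1\cdots x_L$. Let the second robot pass through the
vertices $b(j,y_j)$. Fix $j\le L-\nu$, and let $U$ be the set of
vertices reachable from $b(j,y_j)$. We write $[\cdot]$ for the
indicator of a condition, and consider two sets of holes.

The set $H_2$ consists of the holes that the second robot uses to enter
$b(j,y_j)$ and the later vertices of its path. It has
$2(L-\nu-j+1)+\nu$ elements. The set $H_1$ consists of the holes that
the first robot uses to enter $\alpha_j,\dots,\alpha_{j+\nu}$, and also
$\alpha_{j+\nu+1}$ if $x_{j+\nu}\ne y_j$. It has
$\nu+1+[x_{j+\nu}\ne y_j]$ elements.

These sets are disjoint. Before the first robot uses a hole of $H_1$,
that hole has never been in the second lane, which is not reachable
from the first. Just after this use it lies outside $U$, because $U$
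meets the first lane only in the vertices $a(j+\nu,y_j,q)$, in later
positions, and possibly in $t_1$. No arc leaves $U$, so the hole never
enters $U$ afterwards. Thus it is not in $H_2$.

Every hole of $H_1\cup H_2$ starts at a vertex reachable from
$\alpha_j$ or from $b(j,y_j)$. The only candidates are $t_1$, the
vertices $z(i,x)$ with $i>j$, and $z(j,x_j)$ and $z(j,1-y_j)$. The last
two coincide if $x_j\ne y_j$. Therefore
\[
 2(L-j)+3+[x_{j+\nu}\ne y_j]\;=\;|H_1|+|H_2|\;\le\;
 2(L-j)+3-[x_j\ne y_j].
\]
It follows that $x_j=y_j=x_{j+\nu}$ for every $j\le L-\nu$. So the
$\mu$ groups of the word are equal, and they give an assignment that
satisfies every clause.
\end{proof}

\section{Conclusion}

For one robot, feasibility on an arbitrary digraph costs linear time
plus one computation of reachability counts. The resulting
$O(nm/\log n)$ bound cannot be lowered to $O(n^{1-\varepsilon}m)$ under
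the $k$-Cycle Hypothesis, and a second robot makes the problem
NP-complete. Both lower bounds hold on acyclic digraphs.

Two questions remain. Our algorithm counts reachable holes, whereas our
lower bound for one robot only uses reachability between prescribed
pairs. We do not know whether feasibility can be reduced to the latter
problem in near-linear time. Also, the reduction for two robots joins
positions that are far apart in the two lanes, and it does not settle
the complexity on planar digraphs.

\end{document}
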